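# Universality and PSPACE-Hardness of the Logistic Inner Function in Multi-Level Compositional AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level compositional AUC maximization applies the AUC loss to the model reached after $K$ gradient steps on the cross-entropy loss. We study this inner function in its simplest case: a linear classifier trained with step size at most $1/L$, where $L$ is the smoothness constant. First, let $d$ initial weights vary in a compact set and fix the others at suitable values. For suitable separable data and all large $K$, the map from these $d$ weights to their trained values approximates any prescribed nonexpansive map, and no other map can be approximated. As a function of these weights, the compositional AUC objective can approximate any continuous function up to affine rescaling. Second, when the data, the initialization and $K$ are given in binary, deciding the sign of a trained weight that is promised to be bounded away from zero is PSPACE-complete. The problem remains PSPACE-hard in the limit $K\to\infty$, and the hard instances give the same answer with high probability under stochastic gradient descent. These are worst-case results, which use features of widely different scales and very large $K$.

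## 1. Introduction

AUC maximization is a standard approach to federated classification when positive examples are rare. Ying et al. (2016) wrote the pairwise square loss as a minimax problem. Yuan et al. (2022) composed it with one gradient step on the cross-entropy loss, and Zhang et al. (2023) carried this objective to federated learning. Zhang et al. (2024) then replaced the single step by $K$ steps. They observed better test AUC for moderate $K$ and gave a convergence rate in which $K$ does not enter the exponent of the accuracy. Their analysis treats the $K$ steps as arbitrary smooth maps, and each iteration of their algorithm passes through all of them.

This treatment seems to discard much structure. All levels are the same gradient step. For a linear classifier the loss is convex, and on separable data the direction of the iterates converges to the max-margin classifier (Soudry et al., 2018). If cross-entropy is replaced by least squares, the inner function is affine and can be evaluated with $O(\log K)$ matrix multiplications. Two questions follow. **Which maps can $K$ levels of cross-entropy descent express? Can the inner function be evaluated at a cost that is essentially independent of $K$?**

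We answer both for logistic regression with step size at most $1/L$.

- **Simulation.** One separable dataset of polynomial size, with a suitable initialization, makes gradient descent execute exponentially many prescribed convex flows in sequence. The flows are those of piecewise linear functions specified by a Boolean circuit. The result then stays in the weights forever (Theorem 4.2).
- **Expressive power.** With auxiliary weights whose initial values are fixed, and with no bound on $K$ or on the dataset, the inner function approximates exactly the nonexpansive maps on compact sets (Theorem 4.3). Restricted to the free weights, the compositional AUC objective can have an arbitrary landscape, even when both losses use the same data (Corollary 4.4).
- **Cost of depth.** When the initialization is part of the input and $K$ is in binary, predicting the inner function is PSPACE-complete, and predicting its limit is PSPACE-hard (Theorem 4.5). Unless P = PSPACE, it cannot be evaluated in time polynomial in $\log K$ and the size of the other inputs.

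## 2. Related Work

### 2.1. Compositional Training and Unrolled Gradient Descent

Charles & Rush (2022) studied the structure of iterated gradient maps in federated learning. They showed that for generalized linear models with orthogonal examples these maps remain gradient fields, and that iteration need not preserve this property in general. Finn & Levine (2018) and Welper (2020) proved universality results for gradient-based training, using specially designed nonconvex networks. Our model is linear and our loss is convex.

Soudry et al. (2018) identified the limiting direction of logistic regression on separable data. For generic data spanned by the support vectors, they also identified the limit of the residual. Our results concern weights on which the max-margin vector vanishes. Their limits can depend on the initialization in any nonexpansive way, up to arbitrarily small error.

### 2.2. Universality and Hardness of Convex Dynamics

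**Nonexpansive maps.** Goujon (2026) and Murari et al. (2026) showed that norm-constrained networks approximate every vector-valued 1-Lipschitz map. Goujon's proof uses a chain of proximal maps of convex piecewise linear functions. Our Lemma A.6 is a continuous-time form of that geometric step, along a path of the kind used in the leapfrog lemma (Bezdek & Connelly, 2002), and we claim no novelty for it. Those networks choose a new map at each layer. Here every layer must be the same gradient step on one logistic loss.

**PSPACE-hardness.** The closest result is due to Chatziafratis et al. (2019). They showed that online gradient descent for soft-margin SVMs can encode polynomial-space computation, using a nonsmooth loss and a prescribed order of examples. Our setting has a smooth loss, nonexpansive updates, and either a full batch or random sampling. To our knowledge, PSPACE-hardness was not known in this setting. Related results include the PSPACE-hardness of following the simplex method (Adler et al., 2014; Fearnley & Savani, 2015) and exponentially long Lasso paths (Mairal & Yu, 2012).

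We also use four standard tools: the characterization of PSPACE by Cai & Furst (1991), which builds on Barrington (1989); bit extraction (Bartlett et al., 1998); the encoding of circuits by linear constraints (Dobkin et al., 1979); and the linearization of products (McCormick, 1976).

## 3. The Multi-Level Logistic Inner Function

### 3.1. Preliminaries

A dataset consists of unweighted examples $(a_i,b_i)$, $i=1,\dots,m$, with labels $b_i\in\{\pm1\}$. Its cross-entropy loss, smoothness constant and gradient step are

$$\mathcal L(w)=\frac1m\sum_{i=1}^m\log\big(1+e^{-b_i\langle a_i,w\rangle}\big),\qquad L=\frac1{4m}\Big\|\sum_i a_ia_i^\top\Big\|,\qquad g(w)=w-\eta\nabla\mathcal L(w).$$

The dataset is *separable* if some $w$ has $b_i\langle a_i,w\rangle>0$ for all $i$. A map is *nonexpansive* if it is 1-Lipschitz in the Euclidean norm. For $\eta\le1/L$, cocoercivity of $\nabla\mathcal L$ gives

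$$\|g(w)-g(w')\|^2+\|(g(w)-g(w'))-(w-w')\|^2\le\|w-w'\|^2. \tag{1}$$

With $N$ devices and local gradient steps $g_n$, the inner function and the objective of Zhang et al. (2024) are

$$G_K(w)=\frac1N\sum_{n=1}^N g_n^K(w),\qquad \Phi_K(w)=\mathbb E\big(1-\langle G_K(w),a^+-a^-\rangle\big)^2. \tag{2}$$

Here $g_n^K$ is the $K$-fold composition, and $a^+,a^-$ are uniformly drawn positive and negative examples. Up to normalization, $\Phi_K$ is the minimax AUC loss with its three scalar variables optimized out (Ying et al., 2016).

### 3.2. Problem Definition

Write $w=(x,w^\circ)$, where $x\in\mathbb R^d$ is free and $w^\circ$ is fixed. All weights are updated by gradient descent. Let $P_d$ select the first $d$ coordinates. We ask which maps $x\mapsto P_dG_K(x,w^\circ)$ can occur and how hard they are to evaluate.

**Key Challenges.** The loss is the same at every level, so no order of examples can serve as a program counter. By Eq. (1), the distance between two trajectories never grows, so losing a constant factor per operation would destroy an exponentially long computation. Finally, logistic gradients never vanish, so the output must be protected for infinite time.

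### 3.3. Construction

The *flow* of a convex Lipschitz function $\varphi$ is the unique Lipschitz solution of $-\dot p\in\partial\varphi(p)$ from a given starting point (Brézis, 1973).

**Definition 3.1.** A *program* in $\mathbb R^D$ consists of rational affine functions $\alpha_1,\dots,\alpha_Q:\mathbb R^D\to\mathbb R$ and a Boolean circuit. The circuit maps the $n$ binary digits of $j\in\{0,\dots,M-1\}$, where $M=2^n$, to bits $\beta_{ie}(j)$ for $i\le r$ and $e\le Q$. Phase $j$ has the potential

$$\varphi_j(z)=\max_{i\le r}\sum_{e=1}^Q\beta_{ie}(j)\,\alpha_e(z).$$

The output $S(z)$ is obtained from $z$ by following the flows of $\varphi_0,\dots,\varphi_{M-1}$ for one unit of time each.

Taking the $\alpha_e$ to be $\pm2^lz_k$ and $\pm2^l$ lets the circuit specify the coefficients of each affine piece in binary. Algorithm 1 compiles a program into a dataset. A *hinge* is a function $\langle v,\cdot\rangle_+=\max\{\langle v,\cdot\rangle,0\}$.

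**Algorithm 1** (Compiling a program)

1. Build a ReLU network that reads a clock and outputs the bits $\beta(j)$ (Lemma A.2).
2. Build a sum of hinges that turns these bits into the potential $\varphi_j$ (Lemma A.3).
3. Give each gate its own weight and three hinges. Rescale the features so that later gates barely act on earlier ones (Lemma A.4).
4. Add a timer that switches off the examples at the end. Replace each hinge by one logistic example (Lemma A.5).

## 4. Theoretical Analysis

**Assumption 4.1.** The classifier is linear, the inner loss is the logistic loss of Section 3.1, and $0<\eta\le1/L$ on every device.

**Theorem 4.2 (Simulation).** *Given a program in $\mathbb R^D$ and rationals $R\ge1$ and $\epsilon\in(0,1)$ in binary, one can compute in polynomial time a separable rational dataset and a rational vector $w^\circ$ with the following properties, for every $\|z\|\le R$ and every $0<\eta\le1/L$.*

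*(i) For all $K\ge1/\eta$,*
$$\|P_D\,g^K(z,w^\circ)-S(z)\|\le\epsilon,$$
*and $P_D\,g^K(z,w^\circ)$ converges as $K\to\infty$.*

*(ii) If each step instead uses one independent, uniformly drawn example, then with probability at least $1-\epsilon$ the same bound holds for all $K\ge1/\eta$.*

**Theorem 4.3 (Expressive power).** *Let $\mathcal X\subset\mathbb R^d$ be compact, $T:\mathcal X\to\mathbb R^d$, and $N\ge1$. The following are equivalent.*

*(a) $T$ is nonexpansive.*

*(b) For every $\epsilon>0$ there are $N$ datasets in some dimension, a vector $w^\circ$, a step size satisfying Assumption 4.1, and a depth $K$ such that*
$$\sup_{x\in\mathcal X}\|P_dG_K(x,w^\circ)-T(x)\|\le\epsilon.$$

*If (a) holds, then for each $\epsilon$ one separable dataset, held by every device, works for all $\eta\le1/L$ and all $K\ge1/\eta$.*

**Corollary 4.4 (The AUC objective).** *Let $\psi$ be continuous on a compact set $\mathcal X\subset\mathbb R^d$, and let $\epsilon>0$. There are a dataset with exactly one positive example, a vector $w^\circ$, and constants $c_1>0$ and $c_2$ with the following property. If every device uses this dataset for both losses in Eq. (2), then for all $\eta\le1/L$ and $K=\lceil2/\eta\rceil$,*
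$$\sup_{x\in\mathcal X}|c_1\Phi_K(x,w^\circ)-c_2-\psi(x)|\le\epsilon.$$

**Theorem 4.5 (Cost of depth).** *Consider inputs consisting of a rational dataset, a rational initialization $w$, and a rational step size $0<\eta\le1/L$.*

*(i) Given also $K$ in binary, and promised that $|P_1g^K(w)|\ge1/2$, deciding the sign of $P_1g^K(w)$ is PSPACE-complete.*

*(ii) Promised that $\lim_{K\to\infty}P_1g^K(w)$ exists and has absolute value at least $1/2$, deciding its sign is PSPACE-hard.*

*Both hardness results hold for separable data. On the hard instances, with probability at least $0.99$, single-example stochastic gradient descent gives the same sign for all $K\ge1/\eta$.*

*Remark 4.6.* On a test set with positive example $e_1$ and negative example $0$, the two signs in Theorem 4.5 correspond to AUC $1$ and AUC $0$. Replacing $(a_i,b_i)$ by $(-a_i,-b_i)$ leaves $\mathcal L$ unchanged, so the training labels in Theorems 4.2, 4.3 and 4.5 can be assigned arbitrarily.

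*Remark 4.7.* No bounded depth suffices in Theorem 4.3. Let $\Delta_k$ be the difference of two trajectories on one device. Summing Eq. (1) and applying Cauchy–Schwarz gives
$$\|\Delta_K-\Delta_0\|^2\le K(\|\Delta_0\|^2-\|\Delta_K\|^2).$$
This condition is convex in $\Delta_K$, so it survives averaging over devices. Approximating $T(x)=-x$ on $\{\pm1\}$ to accuracy $\epsilon<1$ therefore requires $K\ge1/(2\epsilon)$.

**Proof sketch.** Multiplying a feature by $1/\Gamma$ makes its contribution to the scores respond $\Gamma^2$ times more slowly. A geometric sequence of such scales turns one convex flow into an almost feed-forward system. The slowest-responding weights hold a constant and a clock, and the next ones evaluate a circuit of the clock. Because a hinge exerts a force that does not shrink near its kink, these gates are exact. Their outputs select the potential acting on $z$. Theorem 4.3 follows by moving a finite net along a path on which no distance increases. Theorem 4.5 follows by applying exponentially many such moves to five equidistant points.

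**Unique Challenge.** Comparing gradient descent with a flow controls only a finite time interval. For the infinite tail, the timer raises the margin of every computing example by an amount $\omega$, and one extra example has margin $\omega/2$. That example forces $e^{\omega/2}$ to grow at least linearly in the number of steps. The remaining forces on the output weights are then summable.

## 5. Conclusion

For a linear classifier with a stable step size, auxiliary weights and unbounded depth, nonexpansiveness is the only property of the inner function that survives uniform approximation. With the initialization and a binary $K$ as input, predicting this function is PSPACE-complete. Our constructions use designed initializations, badly scaled features and very large depth. They make no claim about typical data or the small $K$ used in practice. Whether the hardness persists from the zero initialization is open.

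## A. Appendix: Theoretical Proof

A number is *moderate* if it is a positive rational computable from the input in polynomial time. It may be exponentially large or small. Curves are Lipschitz unless stated otherwise, and statements about derivatives hold almost everywhere.

**Lemma A.1 (Stability).**

*(a) Let $-\dot p\in\partial\varphi_\tau(p)$ and $-\dot{\bar p}\in\partial\bar\varphi_\tau(\bar p)$, where the functions are convex and $|\varphi_\tau-\bar\varphi_\tau|\le\delta$ at both $p(\tau)$ and $\bar p(\tau)$. Then*
$$\|p(\tau)-\bar p(\tau)\|^2\le\|p(0)-\bar p(0)\|^2+4\delta\tau.$$

*(b) Let $\bar p$ be the flow of $\bar\varphi$. Let $\varphi$ be convex, differentiable and $V$-Lipschitz, with $|\varphi-\bar\varphi|\le\delta$ everywhere. Gradient descent on $\varphi$ with step $h$ from $\bar p(0)$ satisfies*
$$\|p_k-\bar p(kh)\|^2\le4(\delta+hV^2)kh.$$

*Proof.* Adding the two subgradient inequalities gives
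$$\langle\dot p-\dot{\bar p},p-\bar p\rangle\le\varphi_\tau(\bar p)-\varphi_\tau(p)+\bar\varphi_\tau(p)-\bar\varphi_\tau(\bar p)\le2\delta,$$
which proves (a). For (b), interpolate the iterates linearly. During step $k$ we have $\|p-p_k\|\le hV$, so $\langle\dot p,p-\bar p\rangle\le\varphi(\bar p)-\varphi(p)+2hV^2$. Now argue as in (a). □

In particular, the output map $S$ of a program is nonexpansive.

**Lemma A.2 (Controller).** *Given a program and a rational $\theta\in(0,1)$, one can construct in polynomial time a network with inputs $y_0,y_1$ and gates $y_k=(u_k)_+$, $2\le k\le\nu$, where each $u_k$ is a linear form in $y_0,\dots,y_{k-1}$. When $y_0=1$, its output gates lie in $[0,1]$, and they equal $\beta(j)$ if $y_1\in[j,j+1-\theta]$.*

*Proof.* Use $y_0$ in place of the constant $1$, and let $\operatorname{clip}(u)=u_+-(u-1)_+$. Set $\rho_n=y_1$ and, for $l=n-1,\dots,0$,
$$o_l=\operatorname{clip}\big(1+(\rho_{l+1}-2^l)/\theta\big),\qquad \rho_l=\rho_{l+1}-2^lo_l.$$
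Let $y_1\in[j,j+1-\theta]$. By induction, $\rho_{l+1}=(j\bmod2^{l+1})+y_1-j$. This is at least $2^l$ if digit $l$ of $j$ is one, and at most $2^l-\theta$ otherwise. Hence $o_l$ is that digit. Evaluate the circuit on the $o_l$, using $(1-a)_+$ for NOT and $(a+a'-1)_+$ for AND. These operations preserve $[0,1]$. □

**Lemma A.3 (Selector).** *For $B>0$ and auxiliary variables $q=(q_0,(q_{ie}))$, define*
$$\begin{aligned}F(y_0,\beta;z,q)={}&(q_0+QBy_0)_++\sum_i\Big(\sum_eq_{ie}-q_0\Big)_+\\&+\sum_{i,e}\Big[\big(\alpha_e(z)-B(y_0-\beta_{ie})-q_{ie}\big)_++\big(-B\beta_{ie}-q_{ie}\big)_+\Big],\end{aligned}$$
*where the constant term of each $\alpha_e$ is multiplied by $y_0$. Then $F$ is a sum of hinges, and for all $z,q$,*
$$F(1,\beta(j);z,q)\ge QB+\varphi_j(z).$$
*If $|\alpha_e(z)|\le B$ for all $e$, equality holds at $q_{ie}=\beta_{ie}(j)\alpha_e(z)$ and $q_0=\varphi_j(z)$.*

*Proof.* Let $i$ attain the maximum defining $\varphi_j(z)$. Keep the first term and the $i$-th term of the first sum. From the bracket indexed by $(i,e)$, keep the first hinge if $\beta_{ie}(j)=1$ and the second otherwise. Bound each retained hinge below by its argument. The variables $q$ cancel, leaving $QB+\varphi_j(z)$. At the stated $q$, the first term equals this value and all other terms vanish. □

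**Lemma A.4 (One convex loss).** *Given a program, $R$ and $\epsilon$, one can compute in polynomial time a rational sum of hinges $\Psi$ and a rational vector $w^\circ$ such that, for all $\|z_0\|\le R$, the flow $w$ of $\Psi$ from $(z_0,w^\circ)$ satisfies $\|P_Dw(M)-S(z_0)\|\le\epsilon$.*

*Proof.* **Step 1: the ideal trajectory.** Let $\bar z(\tau)$, $\tau\in[0,M]$, be the trajectory of the program from $z_0$. Fix a moderate $U\ge\sum_e\|\nabla\alpha_e\|$. Then $\|\dot{\bar z}\|\le U$, so a moderate $B$ bounds all $|\alpha_e(\bar z(\tau))|$, uniformly in $z_0$. Use this $B$ in Lemma A.3.

During phase $j$, let $\bar\sigma(\tau)=(1,\beta(j))$, and let $\bar q(\tau)$ be the point of equality in Lemma A.3 for $\bar z(\tau)$. Each coordinate of $\bar q$ is bounded by $QB$, has speed at most $U^2$ within a phase, and may jump between phases. So $\|\bar q(0)\|$ plus the total variation of $\bar q$ is at most
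$$W=(rQ+1)M(U^2+3QB).$$
Fix a moderate $\Lambda_0$ such that $F$ is $\Lambda_0$-Lipschitz in $\sigma=(y_0,\beta)$ for the maximum norm.

**Step 2: the loss.** Take the network of Lemma A.2 with $\theta=\epsilon^2/(32\Lambda_0M)$, where we may assume $\Lambda_0\ge1$. Let $\Lambda\ge1$ be a moderate Lipschitz constant, in the maximum norm, for every $u_k$ as a function of the two inputs. Put $A=2\Lambda+1$ and
$$\ell_0=0,\qquad \ell_1=(4My_0-y_1)_+,$$
$$\ell_k=A\big[2(u_k-y_k)_++(y_k)_++(-y_k)_+\big]\qquad(2\le k\le\nu).$$
From now on the $y_k$ are independent variables, and the argument $\beta$ of $F$ consists of the output gates. For an integer $\Gamma$ chosen below, define
$$\Psi=\sum_{k=0}^{\nu}\Gamma^{2(\nu+1-k)}\ell_k+F,\qquad w=\big(z,\ q/\Gamma,\ (\Gamma^{\nu+1-k}y_k)_{k\le\nu}\big).$$
Positive factors can be absorbed into hinges, so $\Psi$ is a sum of hinges in $w$. Start from $z=z_0$, $q=0$ and $(y_0,y_1)=(1,0)$, with every gate at its correct value.

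Write the Euclidean flow in $w$ in the original variables. The sum rule for subgradients gives
$$\dot y_k=-\gamma_k+\xi_k,\qquad(-\dot z,-\Gamma^{-2}\dot q)\in\partial_{(z,q)}F(\sigma;z,q). \tag{3}$$
Here $\gamma_k$ is the $y_k$-component of a subgradient of $\ell_k$. The term $\xi_k$ comes from later losses, whose coefficients are smaller by a factor of at least $\Gamma^2$. Thus $|\xi_k|\le\delta:=\Lambda_1/\Gamma^2$, where the moderate number $\Lambda_1$ bounds the sum of the Lipschitz constants of $F$ and all $\ell_k$. Choose a moderate $\Gamma$ with
$$\delta M\le1/2,\qquad\Lambda\delta M\le\theta,\qquad2W/\Gamma\le\epsilon/2.$$

**Step 3: the gates are exact.** On $[0,M]$ we have $|y_0-1|\le\delta\tau\le1/2$ and $y_1\le3M/2<4My_0$. Hence $\gamma_1=-1$ and $|y_1-\tau|\le\delta\tau$. Both inputs have speed at most $2$.

Suppose all gates before $k$ are exact on $[0,M]$. Then $(u_k)_+$ has speed at most $2\Lambda$. If $y_k>(u_k)_+$, then $\gamma_k=A$. If $y_k<(u_k)_+$, then $y_k<u_k$ or $y_k<0$, and in either case $\gamma_k\le-A$. So wherever $|y_k-(u_k)_+|$ is positive, its derivative is at most $-A+\delta+2\Lambda<0$. It starts at zero and therefore stays zero.

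By induction, all gates are exact. The signal $\sigma(\tau)$ is thus within $\Lambda\delta M$ of its value on the input $(1,\tau)$. That value equals $\bar\sigma(\tau)$ except on a set of measure $M\theta$, where the difference is at most one. Hence
$$I:=\int_0^M\|\sigma-\bar\sigma\|_\infty\,d\tau\le2M\theta.$$

**Step 4: the output weights.** In phase $j$, Eq. (3), Lemma A.3 and the subgradient inequality for $\bar z$ give
$$\begin{aligned}\langle\dot z,z-\bar z\rangle+\Gamma^{-2}\langle\dot q,q-\bar q\rangle&\le F(\sigma;\bar z,\bar q)-F(\sigma;z,q)\\&\le\varphi_j(\bar z)-\varphi_j(z)+2\Lambda_0\|\sigma-\bar\sigma\|_\infty\\&\le\langle\dot{\bar z},z-\bar z\rangle+2\Lambda_0\|\sigma-\bar\sigma\|_\infty.\end{aligned}$$
Let $\mathcal E=\|z-\bar z\|^2+\Gamma^{-2}\|q-\bar q\|^2$ and $H=\sup_{[0,M]}\sqrt{\mathcal E}$. Within a phase,
$$\dot{\mathcal E}\le4\Lambda_0\|\sigma-\bar\sigma\|_\infty+2H\|\dot{\bar q}\|/\Gamma.$$
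A jump of $\bar q$ of length $\zeta$ increases $\mathcal E$ by at most $2H\zeta/\Gamma$. Also $\mathcal E(0)\le H\|\bar q(0)\|/\Gamma$. Therefore $H^2\le4\Lambda_0I+2HW/\Gamma$, which implies
$$H\le2\sqrt{\Lambda_0I}+2W/\Gamma\le\epsilon.$$
There are polynomially many variables and hinges. The powers of $\Gamma$ have exponents $O(\nu)$, so all coefficients have polynomially many bits. □

**Lemma A.5 (From hinges to logistic regression).** *Let $\Psi=\sum_{i=1}^m\langle v_i,\cdot\rangle_+$ be rational. Given an integer $M\ge1$ and rationals $R\ge1$ and $\epsilon\in(0,1)$, one can compute in polynomial time a separable dataset with $m+3$ examples and three extra features, together with initial values for the three extra weights, such that the following holds.*

*Let $\bar w$ be the flow of $\Psi$ from any $\|w_0\|\le R$, and let $0<\eta\le1/L$. Under gradient descent from $w_0$ and these initial values, the original weights $w_K$ converge, and $\|w_K-\bar w(M)\|\le\epsilon$ for all $K\ge1/\eta$. Under single-example stochastic gradient descent, this bound holds for all $K\ge1/\eta$ with probability at least $1-\epsilon$.*

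*Proof.* Fix a moderate $V\ge\max\{1,\sum_i\|v_i\|\}$ and put
$$R'=R+2MV+1,\quad B=VR',\quad\kappa=\frac{\epsilon}{8(m+1)M},\quad\Omega=\frac{8V(4B+1)}{\kappa\epsilon}.$$

**Step 1: the timer.** For $p=(w,c,t,s)$, define
$$\hat\Psi(p)=\Omega(c-t)_++\Omega(t-s)_++(-\kappa s/2)_++\sum_i(\langle v_i,w\rangle-\kappa s)_+.$$
Consider its flow from $(w_0,4\Omega M,-\Omega M,0)$. There are $\sigma_1,\sigma_2\in[0,1]$, subgradients of the first two hinges, and $\xi\in[0,m+1]$ such that
$$\dot c=-\Omega\sigma_1,\qquad\dot t=\Omega(\sigma_1-\sigma_2),\qquad\dot s=\Omega\sigma_2+\kappa\xi.$$
On $[0,2M]$ we have $c\ge2\Omega M>t$, so $\sigma_1=1$. Also $\|\dot w\|\le V$, so $\|w\|\le R'-1$.

For $\tau<M$ we have $t<0\le s$. Hence $\sigma_2=0$ and $0\le\kappa s\le\kappa^2(m+1)M$. The potential acting on $w$ is then within $m(m+1)\kappa^2M$ of $\Psi$. Lemma A.1(a) gives
$$\|w(M)-\bar w(M)\|\le2(m+1)\kappa M=\epsilon/4.$$

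On $[0,2M]$ we always have $t\le s$, because $t>s$ would give $\sigma_2=1$ and $\dot t=0<\dot s$. Since $\dot t+\dot s\ge\Omega$, it follows that $s\ge\Omega(\tau-M)/2$. Thus $\kappa s\ge4B+1$ once $\tau\ge M+\epsilon/(4V)$. From then on, all hinges involving $w$ are inactive. Consequently
$$\|w(2M)-\bar w(M)\|\le\epsilon/2,\qquad\kappa s(2M)\ge4B+1. \tag{4}$$

**Step 2: the dataset.** Write $\hat\Psi=\sum_{i=1}^{\hat m}\langle\hat v_i,\cdot\rangle_+$ with $\hat m=m+3$, and fix a moderate $\hat V\ge\sum_i\|\hat v_i\|$. Choose any labels $b_i$ and set $a_i=-b_i\lambda\hat v_i$. Each requirement on $\lambda$ below is a moderate lower bound, independent of $\eta$ and $w_0$. The point $(w,c,t,s)=(0,0,1,2)$ has negative inner product with every $\hat v_i$, so the data are separable.

The function $\hat\Psi_\lambda=(\hat m/\lambda)\mathcal L$ is convex, $\hat V$-Lipschitz and within $\hat m/\lambda$ of $\hat\Psi$. A step of size $\eta$ on $\mathcal L$ is a step of size $h=\eta\lambda/\hat m$ on $\hat\Psi_\lambda$. Some $\hat v_i$ has norm at least one, so $L\ge\lambda^2/(4\hat m)$ and $h\le4/\lambda$.

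Let $K_0=\lfloor2M/h\rfloor$. For $\lambda\ge2M\hat m$ we have $K_0\le1/\eta$. By Lemma A.1(b), for large $\lambda$,
$$\|p_{K_0}-p(2M)\|\le\sqrt{8M(\hat m+4\hat V^2)/\lambda}+4\hat V/\lambda\le\epsilon/8. \tag{5}$$
Any point within $\epsilon/4$ of $p(2M)$ has $\kappa s\ge4B$ and $\|w\|\le R'-3/4$.

**Step 3: the infinite tail.** Every $\hat v_i$ has a nonpositive $s$-coordinate, so $s_k$ never decreases. Let $Y_k=e^{\lambda\kappa s_k/2}\ge1$. The third example alone gives
$$s_{k+1}-s_k\ge\frac{h\kappa}{2(1+Y_k)}\ge\frac{h\kappa}{4Y_k},\qquad\text{so}\qquad Y_{k+1}\ge Y_k+\frac{\lambda h\kappa^2}{8}.$$
Suppose $k\ge K_0$ and $\|w_k\|\le R'$. Then $\langle v_i,w_k\rangle-\kappa s_k\le-\tfrac34\kappa s_k$ for all $i\le m$. Hence $\|w_{k+1}-w_k\|\le hVY_k^{-3/2}$. These bounds sum to at most
$$hV\sum_{j\ge0}\Big(1+\frac{j\lambda h\kappa^2}{8}\Big)^{-3/2}\le\Big(4+\frac{16}{\kappa^2}\Big)\frac V\lambda, \tag{6}$$
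which is at most $\epsilon/4$ for large $\lambda$. By induction, $\|w_k\|\le R'$ for all $k\ge K_0$, and the remaining path of $w_k$ has length at most $\epsilon/4$. With Eqs. (4) and (5), this proves the deterministic claim.

**Step 4: stochastic steps.** A stochastic step equals the nonexpansive map $g$ plus conditionally centered noise with second moment at most $(h\hat m\hat V)^2$. At step $K_0$, the mean squared distance from the deterministic iterate is therefore at most
$$K_0(h\hat m\hat V)^2\le8M\hat m^2\hat V^2/\lambda.$$

Suppose this distance is at most $\epsilon/8$. The coordinate $s$ still never decreases, and each draw of the third example raises $Y$ by at least $\lambda h\kappa^2/8$. After $j$ such draws following step $K_0$, and while $\|w\|\le R'$, each step moves $w$ by at most
$$h\hat mV(1+j\lambda h\kappa^2/8)^{-3/2}.$$
The sum of these bounds depends only on the draws. The expected wait between draws of the third example is $\hat m$, so the expected sum is at most $\hat m^2$ times the right side of Eq. (6).

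By Markov's inequality, for large moderate $\lambda$, the distance at $K_0$ is at most $\epsilon/8$ and the sum is at most $\epsilon/4$, with joint probability at least $1-\epsilon$. The induction of Step 3 applies on this event. □

**Proof of Theorem 4.2.** Apply Lemma A.4 with accuracy $\epsilon/2$. Then apply Lemma A.5 with accuracy $\epsilon/2$ and a moderate radius bounding all starting points $(z,w^\circ)$. □

**Lemma A.6 (Moving a finite set).** *Let $X\subset\mathbb R^d$ be finite, and let $J$ and $1/\Delta$ be positive integers that are powers of two. Let $T_1,\dots,T_J:X\to\mathbb R^d$ be nonexpansive, with $T_j(X)\subseteq X$ for $j<J$. There is a program in $\mathbb R^{2d}$ with*
$$\|S(x,0)-(T_J\circ\dots\circ T_1(x),0)\|\le CJ\sqrt\Delta\qquad(x\in X),$$
*where $C$ depends only on $d$ and the largest norm in $X\cup T_J(X)$.*

*If $X$ is a fixed rational set, all $T_j$ map $X$ into itself, and a given circuit computes $T_j$ from $j$, then the program can be constructed in time polynomial in the circuit size and $\log(1/\Delta)$.*

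*Proof.* For one map $T$, put $\vartheta=\pi\tau/2$ and
$$z_x(\tau)=\begin{cases}(\cos\vartheta\;x,\ \sin\vartheta\;T(x)),&0\le\tau\le1,\\(-\cos\vartheta\;T(x),\ \sin\vartheta\;T(x)),&1\le\tau\le2.\end{cases}$$
This curve joins $(x,0)$ to $(T(x),0)$. Since $T$ is nonexpansive, each distance $\|z_x-z_{x'}\|$ is nonincreasing. On the first interval,
$$\langle\dot z_x,z_{x'}\rangle=\tfrac\pi2\sin\vartheta\cos\vartheta\,\big(\langle T(x),T(x')\rangle-\langle x,x'\rangle\big),$$
and on the second this inner product is zero. In both cases it is symmetric in $x$ and $x'$.

Define $f_{x,\tau}(z)=\frac12\langle\dot z_x,z_x\rangle-\langle\dot z_x,z\rangle$ and $\phi_\tau=\max_{x\in X}f_{x,\tau}$. By the symmetry,
$$f_{x,\tau}(z_x)-f_{x',\tau}(z_x)=-\tfrac12\langle\dot z_x-\dot z_{x'},z_x-z_{x'}\rangle\ge0.$$
Thus $f_{x,\tau}$ attains the maximum at $z_x$, and $-\dot z_x\in\partial\phi_\tau(z_x)$.

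Concatenate these potentials for $T_1,\dots,T_J$ over $[0,2J]$, and divide this interval into pieces of length $\Delta$. On each piece, freeze the coefficients of $\phi_\tau$ at the midpoint and round them to multiples of $\Delta$, with error at most $\Delta$. Multiplying the resulting potentials by $\Delta$ gives a program with $2J/\Delta$ phases.

In the original time scale, the exact and rounded trajectories have speed $O(1)$, so they stay in a ball of radius $O(J)$. The coefficients of $\phi_\tau$ are Lipschitz in $\tau$ on each open unit interval. The two potentials therefore differ by $O(J\Delta)$ on that ball, and Lemma A.1(a) gives squared error $O(J^2\Delta)$.

For the last claim, each rounded coefficient is computable in polynomial time from the index of its phase. This computation can be converted into a circuit in polynomial time. □

**Proof of Theorem 4.3.** By Eq. (1), each map $x\mapsto P_dG_K(x,w^\circ)$ is nonexpansive, and so is any uniform limit. Thus (b) implies (a).

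Conversely, let $X\subseteq\mathcal X$ be a finite $\epsilon/4$-net. Lemma A.6 with $J=1$ gives a program with error at most $\epsilon/4$ on $X$. Since $S$ and $T$ are nonexpansive, $\|S(x,0)-(T(x),0)\|\le3\epsilon/4$ on $\mathcal X$. Apply Theorem 4.2 with accuracy at most $\epsilon/4$, and give the dataset to every device. □

**Proof of Corollary 4.4.** Lipschitz functions are uniformly dense in $C(\mathcal X)$, and we may rescale $\psi$ and $\epsilon$ together. So assume that $\psi$ is 1-Lipschitz. Apply Theorem 4.3 to $T=\psi e_1$ with accuracy $\epsilon/2$, labelling all $m$ examples negative. Let $R_0$ bound the norms of all iterates from $\mathcal X\times\{w^\circ\}$ while the sum of the step sizes is at most $3$. Such a bound exists because the gradient is bounded.

Add a feature that is zero on these examples. Give it initial weight $c_0\ge R_0+2$, with $R_0^2/(2c_0)\le\epsilon/4$. Add the single positive example $\Gamma(e_1+e_{\rm new})$.

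For large $\Gamma$, every admissible step size for the new dataset has $\eta\le1$, so $K\eta\le3$. The old examples act with step size $\tilde\eta=\eta m/(m+1)$. This is admissible for the old dataset, and $K\ge1/\tilde\eta$. The old iterate $u$ after $K$ such steps therefore satisfies $|u_1-\psi(x)|\le\epsilon/2$.

While the new iterates stay within $1/2$ of the old ones padded with $c_0$, the positive example has margin at least $\Gamma$. Its gradient then has norm at most $2\Gamma e^{-\Gamma}$. By nonexpansiveness and induction, the two trajectories differ by at most $6\Gamma e^{-\Gamma}$ through step $K$, once $\Gamma$ is large.

It follows from Eq. (2) that $\Gamma^{-2}\Phi_K-(u_1+c_0)^2\to0$ as $\Gamma\to\infty$, uniformly in $x$ and $\eta$. For large $\Gamma$, the function $(\Gamma^{-2}\Phi_K-c_0^2)/(2c_0)$ is thus within $\epsilon/2$ of $u_1$, and within $\epsilon$ of $\psi$. □

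**Proof of Theorem 4.5.** We use the following theorem of Cai & Furst (1991). For every language $\mathcal A$ in PSPACE, there are a polynomial $P$ and maps $\pi_{\chi,j}:\{1,\dots,5\}\to\{1,\dots,5\}$, computable in polynomial time from the input $\chi$ and the binary index $j\le J=2^{P(|\chi|)}$, such that
$$\chi\in\mathcal A\iff\pi_{\chi,J}\circ\dots\circ\pi_{\chi,1}(1)=1.$$

Let $x_i=2e_i-e_1\in\mathbb R^5$ for $i=1,\dots,5$. These points are equidistant, so each map $T_j(x_i)=x_{\pi_{\chi,j}(i)}$ is nonexpansive. The first coordinate of $x_i$ is $1$ if $i=1$ and $-1$ otherwise.

Apply Lemma A.6 with $\Delta=\Theta(J^{-2})$ small enough that the error is at most $1/4$. Then apply Theorem 4.2 with $\epsilon=1/100$ and starting point $z=(x_1,0)$. For the resulting dataset, set
$$\eta=\frac{4m}{\sum_i\|a_i\|^2}\le\frac1L,\qquad K=\lceil1/\eta\rceil.$$
This construction takes polynomial time. At step $K$, at every later step, and in the limit, the first weight is at least $1/2$ if $\chi\in\mathcal A$ and at most $-1/2$ otherwise. This proves both hardness claims. The stochastic claim follows from Theorem 4.2(ii).

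It remains to place problem (i) in PSPACE. Simulate the $K$ steps with a binary counter, computing each step to Euclidean error at most $1/(4K)$. Since $g$ is nonexpansive, the final error is at most $1/4$, which determines the promised sign. Each exact step has length at most $\eta\max_i\|a_i\|$, so the stored iterates need only polynomially many bits. The sigmoid can be evaluated to the required precision in polynomial space. □
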